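# PROJECTION PURSUIT THROUGH REVERSED RELATIVE ENTROPY: TRAPS AND A SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Projection Pursuit approximates a density $f$ on $\mathbb R^d$ by correcting one marginal at a time. Huber selects the marginal by minimising the relative entropy $K(f,\cdot)$. Touboul minimises $K(\cdot,f)$, or another $\Phi$-divergence. We ask whether this choice can trap the algorithm. For an $L^1$-dense set of targets, the reversed criterion keeps all the iterates near the least informative first correction, and even weak convergence fails. Huber's is the only $\Phi$-divergence without traps. Near the instrumental density, the two criteria agree above the Hölder smoothness $(d-1)/2$, and traps exist below it.*

## 1. Outline of the article

Throughout, $d\ge2$, $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $K(q,f)=\int q\log(q/f)$. For an integrable $F$ and $a\in\mathbb S$, $F_a(t)$ is the integral of $F$ over the hyperplane $\{a^\top x=t\}$. We also write $F_a$ for $x\mapsto F_a(a^\top x)$.

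### 1.1. *Huber's approach*

Friedman, Stuetzle and Schroeder [3] and Huber [7] start from an instrumental density $g^{(0)}=g$, usually the Gaussian with the mean and covariance of $f$. They set
$$g^{(k)}=T_{a_k}g^{(k-1)},\qquad T_aq=q\,\frac{f_a}{q_a},\tag{1}$$
where $a_k$ minimises $a\mapsto K(f,T_ag^{(k-1)})$. If $K(f,g)<\infty$, then $g^{(k)}\to f$ weakly [7, section 14]. Zhu [13] compares this algorithm with its backward version.

### 1.2. *Touboul's approach*

Touboul keeps the update (1) but minimises $a\mapsto K(T_ag^{(k-1)},f)$ in [11], and a general $\Phi$-divergence in [12]. He asserts that the new criteria select Huber's directions, that they are more robust, and that $g^{(k)}\to f$. See [11, sections 1.3 and 4.2, proposition 12] and [12, remark 3.1, proposition C.2].

His arguments treat $f_a/g_a$ as the best multiplier depending on $a^\top x$. For $K(\cdot,f)$, the best multiplier is in fact proportional to $\exp\mathbb E_g[\log(f/g)\mid a^\top X]$; see Li, Marzouk and Zahm [8]. This does not settle whether the algorithm converges. After the first step, both $K(g^{(k)},f)$ and $K(f,g^{(k)})$ are non-increasing, and a continuum of directions is available at each step.

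### 1.3. *Proposal*

Our question is the following: **which criteria can trap the update (1), and on which targets?** We give three answers.

- Deleting an arbitrarily small part of the mass of a target can confine the reversed algorithm forever near the worst first correction (theorem 1).
- Every $\Phi$-divergence other than Huber's leaves $g$ unchanged for some smooth target $f\ne g$ (theorem 2).
- For the reversed criterion, the critical smoothness of such targets near $g$ is exactly $(d-1)/2$ (theorem 3).

We have found no earlier result of these kinds. Relative entropy has other characterisations among $\Phi$-divergences, by the Bregman property (Amari [1]) and by a projection property (Bec, Le Corre and Garivier [2]). A greedy algorithm needs only one good direction, however, so theorem 2 has to defeat all directions with a single target.

The proofs borrow three ideas. Nonlinear functions do not commute with the averaging of fast oscillations (Tartar [10]). Oscillations can be invisible from a limited range of angles (Quinto [9]). Finally, theorem 3 uses a refined Sobolev inequality in the manner of Hedberg [5] and Gérard, Meyer and Oru [4].

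## 2. The algorithm

### 2.1. *The criteria*

A *generator* is a convex $C^1$ function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$ and $\varphi\not\equiv0$. It defines $\Phi(q,f)=\int f\,\varphi(q/f)$. The generator $x\log x-x+1$ gives the reversed criterion $K(q,f)$. The generator
$$\ell(x)=x-1-\log x$$
gives Huber's criterion $K(f,q)$.

### 2.2. *Paths and runs*

We study the case where $f$ is known.

**Definition 1.** A *path* is a sequence (1) started at $g$, with arbitrary directions. It is a *$\Phi$-run* if each $a_k$ minimises $a\mapsto\Phi(T_ag^{(k-1)},f)$. It is *$\eta$-admissible* if
$$K(g^{(k)},f)\le\inf_aK(T_ag,f)+\eta\qquad\text{for all }k\ge1.$$

**Remark 1.** Since $T_aT_a=T_a$, repeating the last direction changes nothing. Every run of the reversed algorithm is therefore $0$-admissible. If the minimisations are approximate, with errors of sum at most $\eta$, the path is $\eta$-admissible.

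## 3. Results

### 3.1. *Hypotheses*

The density $h$ below is the target that we will perturb.

$(H1)$: $h$ is a continuous density with finite second moments, and $h(x)\ge c(1+|x|)^{-m}$ for some $c,m>0$.

$(H2)$: $g\ne h$ is a positive density, $K(h,g)<\infty$, and $K(gh_a/g_a,h)<\infty$ for all $a$.

When $g$ is Gaussian and $h$ is bounded, $(H1)$ implies $(H2)$; see Appendix C.

Huber's index $a\mapsto K(h_a,g_a)$ is lower semicontinuous, so it has a **minimiser** $b\in\mathbb S$. We put
$$p_*=g\,h_b/g_b .$$
Among all first corrections of $g$ towards $h$, this one reduces $K(h,\cdot)$ the least.

### 3.2. *Failure of convergence for the reversed criterion*

**Theorem 1.** *Assume $(H1)$ and $(H2)$, and let $\varepsilon>0$. There exist $\eta>0$ and a positive continuous density $f^*$, with the mean and covariance of $h$, such that every density $f$ with $\sup|\log(f/f^*)|\le\eta$ has the following properties.*

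*1/ $f\le(1+\varepsilon)h$, and $|f_a-h_a|\le\varepsilon h_a$ almost everywhere for each $a\in\mathbb S$.*

*2/ Every $\eta$-admissible path for the target $f$ satisfies $\|g^{(k)}-p_*\|_1\le\varepsilon$ for all $k\ge1$.*

*3/ No subsequence of such a path converges weakly to $f$.*

By 1/, a sample from $f$ is obtained from a sample from $h$ by rejecting, on average, a proportion less than $\varepsilon$ of the observations. Huber's algorithm converges weakly for all these targets.

**Corollary 1.** *Start the reversed algorithm at the Gaussian with the mean and covariance of the target. The positive, bounded, continuous targets that satisfy 3/ for some $\eta>0$ are $L^1$-dense among all densities on $\mathbb R^d$.*

## 4. Comparison of the optimisation methods

### 4.1. *Hypotheses*

$(H3)$: $g$ is positive, $C^\infty$ and radial, with finite second moments, and its common marginal $g_1=g_a$ is bounded.

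After an affine change of variables, this covers the Gaussian densities and the Student densities of finite variance.

Fix any open ball $B$ centred at $0$. Let $\mathcal F(B)$ be the set of positive densities $f=g(1+u)$ with $u\in C_c^\infty(B)$. Let $e_1,\dots,e_d$ be the canonical basis.

**Definition 2.** A density $f\in\mathcal F(B)$ is a *$\Phi$-trap* if it has the mean and covariance of $g$, if $f_{e_d}=g_{e_d}$, and if
$$\Phi(T_ag,f)>\Phi(g,f)\qquad\text{for all }a\ne\pm e_d .$$

A trap differs from $g$, yet every $\Phi$-run satisfies $g^{(k)}=g$ for all $k$. The criterion selects the only direction in which $f$ and $g$ look the same.

### 4.2. *Only Huber's criterion has no traps*

**Theorem 2.** *Assume $(H3)$ and let $\varphi$ be a generator. The following are equivalent.*

*1/ $\varphi$ is a positive multiple of $\ell$.*

*2/ For every $f\in\mathcal F(B)$, every $\Phi$-run converges weakly to $f$.*

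*3/ $\mathcal F(B)$ contains no $\Phi$-trap.*

### 4.3. *The critical smoothness*

Smooth divergences agree to second order near $f=g$, up to normalisation. This does not make the criteria agree, because Huber's index can be much smaller than the remainder of that expansion. The next theorem determines when the remainder is negligible.

We put $\sigma=(d-1)/2$. The norm $\|\cdot\|_{C^s}$ is the usual one for integer $s$ and the Hölder norm otherwise.

**Theorem 3.** *Assume $(H3)$ and let $\varphi$ be a $C^3$ generator with $\varphi''(1)=1$.*

*1/ There is $C=C(g,B,\varphi)$ such that, for every $f=g(1+u)\in\mathcal F(B)$ with $|u|\le1/2$,*
$$\sup_a\big|\Phi(g,f)-\Phi(T_ag,f)-K(f_a,g_a)\big|\le C\,\|u\|_{C^\sigma}\,\sup_aK(f_a,g_a).$$

*2/ If $\varphi'''(1)\ne-2$ and $0\le s<\sigma$, there are $\Phi$-traps $g(1+u)$ with $\|u\|_{C^s}$ arbitrarily small.*

By 1/, the first direction of a $\Phi$-run attains at least the fraction $1-2C\|u\|_{C^\sigma}$ of the supremum of Huber's index. In particular, no trap is close to $g$ in $C^\sigma$. For the targets of 2/, this fraction is zero.

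Part 2/ applies to the reversed criterion, for which $\varphi'''(1)=-1$. It also applies to the Hellinger and $\chi^2$ divergences, and to every power divergence except Huber's.

**Corollary 2.** *Let $g$ be the standard Gaussian and $\Phi(q,f)=K(q,f)$. There are traps in $\mathcal F(B)$ with $\sup\|\nabla^2\log f+I\|$ arbitrarily small if and only if $d\ge6$. In particular, for $d\ge6$ the reversed algorithm fails on some strongly log-concave targets.*

## 5. Example

Simulation 2 of [11] uses the product $h_0$ of a Gumbel density in the first coordinate and nine standard Gaussian densities. Started at the matching Gaussian $g$, the reversed algorithm recovers $h_0$ in one step.

Let $h_1$ be a Student density with the same mean and covariance, and put $h=(1-\delta)h_0+\delta h_1$. Pinsker's inequality and convexity give
$$\|p_*-g\|_1^2\le2K(h_b,g_b)\le2K(h_{e_d},g_{e_d})\le2\delta K(h_1,g).$$
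Theorem 1 therefore provides targets arbitrarily close to $h_0$ in $L^1$ for which all the iterates stay arbitrarily close to the Gaussian. The Gumbel component is never found, although it is plainly visible in the first marginal.

## Conclusion

The update (1) converges weakly for all targets in $\mathcal F(B)$ only when its directions are chosen by Huber's divergence. With the reversed criterion, failure is dense in $L^1$, and it survives small relative changes of the target and small optimisation errors.

These results concern the population algorithm. Part 1/ of theorem 3 concerns its first step, and we do not claim convergence of the whole run above the threshold.

## A. Reminders

We have $(T_aq)_a=f_a$. If $K(f,q)<\infty$, the chain rule for relative entropy gives
$$K(f,q)=K(f_a,q_a)+K(f,T_aq).\tag{2}$$
Since $\log x\le x/2$, any two densities satisfy
$$\int f\,|\log(f/q)|\le K(f,q)+1.\tag{3}$$
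We also use $\ell(x)\ge(\sqrt x-1)^2$ and, for densities, $\|q-q'\|_1\le2\|\sqrt q-\sqrt{q'}\|_2$.

Finally, the Fourier transform of $F_a$ is $t\mapsto\widehat F(ta)$. In particular, the functions $F_a$, $a\in\mathbb S$, determine $F$.

## B. Study of fast oscillations

Let $B$ be an open ball, let $z\notin\overline B$, and put $\psi(x)=|x-z|^2$. Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $R(x,\theta)$, we write
$$R^N(x)=R(x,N\psi(x)).$$
We call $R$ a *ripple* if it is continuous, has compact support in $B\times\mathbb T$, and satisfies $\langle R(x,\cdot)\rangle=0$ for all $x$.

**Lemma 1.** *Let $R$ be a ripple.*

*1/ For $F\in C_c^\infty(B)$, we have $\sup_{a,t}|(Fe^{i\nu\psi})_a(t)|=O(|\nu|^{-\sigma})$ as $|\nu|\to\infty$.*

*2/ As $N\to\infty$, $\sup_{a,t}|(R^N)_a(t)|\to0$, and $\int R^NF\to0$ for every locally integrable $F$.*

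*3/ Let $U=-U$ be an open subset of $\mathbb S$ containing $(x-z)/|x-z|$ for all $x\in\overline B$, and let $m>0$. There are Schwartz functions $\Lambda_N$ such that $(\Lambda_N)_a=0$ for all $a\notin U$ and*
$$\sup_x\,(1+|x|)^m|R^N(x)-\Lambda_N(x)|\to0 .$$

*Proof.* In Euclidean coordinates $y$ on a hyperplane, $\psi=|y-y_0|^2+\text{const}$. The Fourier transform of $e^{i\nu|y-y_0|^2}$ on $\mathbb R^{d-1}$ has constant modulus $C|\nu|^{-\sigma}$. The restrictions of $F$ to hyperplanes have Fourier transforms uniformly bounded in $L^1$. Parseval's formula gives 1/.

By Fejér's theorem and mollification, $R$ is a uniform limit of finite sums of terms $F(x)e^{ij\theta}$, with $j\ne0$ and $F\in C_c^\infty(B)$. This gives the first assertion of 2/. For continuous $F$, the second follows by applying the first to the ripple $RF$ and integrating in $t$. It extends to all $F$ by density in $L^1(B)$.

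By the same approximation and a diagonal argument, it suffices to prove 3/ for $G=Fe^{i\nu\psi}$ with $\nu=jN$, and then to take real parts. Choose $\vartheta\in C_c^\infty$ supported in the cone $\{ra:r>0,\ a\in U\}$ and equal to $1$ near the compact set $\nabla\psi(\overline B)$. Define
$$\widehat\Lambda(\xi)=\vartheta(\xi/\nu)\,\widehat G(\xi).$$
If $a\notin U$, then $\widehat\Lambda$ vanishes on $\mathbb Ra$, so $\Lambda_a=0$.

On the support of $1-\vartheta(\cdot/\nu)$, we have $|\nu\nabla\psi(x)-\xi|\ge c(|\nu|+|\xi|)$ for all $x\in\overline B$. Repeated integration by parts (see [6, theorem 7.7.1]) shows that every derivative of $\widehat G$ is $O((|\nu|+|\xi|)^{-n})$ there, for every $n$. Hence $\widehat G-\widehat\Lambda$ and all its derivatives tend to $0$ in $L^1$. Fourier inversion gives 3/. $\square$

The next lemma shows that a path cannot learn a ripple while it avoids $U$, however many steps it takes.

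**Lemma 2.** *Let $R$ and $U$ be as in lemma 1, and let $c,m,M>0$. There is a sequence $\varepsilon_N\to0$ with the following property. Suppose that $f\ge c(1+|x|)^{-m}$, that $K(f,g)\le M$, and that a path has $a_1,\dots,a_{k-1}\notin U$, with $k\ge1$ and $a_k$ arbitrary. Then*
$$\Big|\int R^N\log(g^{(k)}/g)\Big|\le\varepsilon_N .$$
*The sequence does not depend on $f$, on $k$ or on the path.*

*Proof.* We have $\log(g^{(k)}/g)=\sum_{j\le k}y_j$, where $y_j=\log(f_{a_j}/g^{(j-1)}_{a_j})$ depends only on $a_j^\top x$. By (2) and (3), for all $j$,
$$\int f|y_j|\le M+1,\qquad\int f\,|\log(g^{(j)}/g)|\le2M+2.\tag{4}$$
Since $\Lambda_N/f$ is bounded, each $\Lambda_Ny_j$ is integrable. Fubini's theorem gives $\int\Lambda_Ny_j=0$ for $j<k$. Consequently,
$$\Big|\int R^N\log(g^{(k-1)}/g)\Big|\le(2M+2)\sup\frac{|R^N-\Lambda_N|}{f}.$$
For the last term,
$$\Big|\int R^Ny_k\Big|\le(M+1)\sup_{a,t}\frac{|(R^N)_a(t)|}{f_a(t)} .$$
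The functions $(R^N)_a$ are supported in a fixed interval, on which $f_a$ has a positive lower bound independent of $a$ and $f$. Both right-hand sides therefore tend to $0$ uniformly, by lemma 1. $\square$

## C. Discussion of the hypotheses

Let $g$ be Gaussian, and let $h$ be bounded and satisfy $(H1)$. Then $h\ne g$, $K(h,g)<\infty$, and $g/h$ is bounded. Hence
$$K(gh_a/g_a,h)\le K(h_a,g_a)+\log\sup(g/h)<\infty,$$
which is $(H2)$.

The polynomial lower bound in $(H1)$ is needed for lemma 2. We do not know whether theorem 1 holds without it.

Proposition 12 of [11] assumes that $f$ and $g$ are positive and bounded, with $K(g,f)\ge\|f-g\|_1$. For bounded $h$ and $g$, our targets can meet these conditions. Indeed, in the notation of the next proof,
$$K(g,f)\ge\int g\log(h/f)=A\int g\,(1/w-1/W)+o(1),$$
which exceeds $2$ when $A$ is chosen large. That proposition therefore does not hold.

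## D. Proofs

### Proof of theorem 1

We cut narrow grooves into $h$. They barely change the marginals, but they add a large potential to $K(\cdot,f)$. We choose this potential so that it penalises all progress in Huber's sense.

**Step 1: a set of informative directions.** First, $p_*\ne h$. Otherwise, (2) and the minimality of $b$ would give $h=gh_a/g_a$ for every $a$. Then $h/g$ would be a function of $x_1$ alone and also of $x_2$ alone, so that $h=g$.

The function $a\mapsto\|h_a-(p_*)_a\|_1$ is thus not identically zero. It is even and lower semicontinuous. There are therefore $\kappa>0$ and a non-empty open set $U=-U\subset\mathbb S$ such that
$$\|h_a-(p_*)_a\|_1>\kappa\qquad\text{for }a\in U.\tag{5}$$
We may assume $\varepsilon<\min(1,\kappa/2)$. Put $\tau=(\varepsilon/6)^2$.

**Step 2: a regular version of $p_*$.** We claim that there are $W>1$ and a non-constant continuous function $w$, with $0<w\le W$ and $w=W$ outside a compact set, such that $p=hw$ satisfies
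$$W\int h\,\ell(p_*/p)<\tau.\tag{6}$$
We do not require $\int p=1$.

Let $w_*=p_*/h$. By (2) and (3), $\int h|\log w_*|<\infty$. Choose $W>1$ with $\int_{w_*>W}p_*<\tau$. Note that $\ell(x)\le x$ for $x\ge1$ and $\ell(x)\le-\log x$ for $x\le1$. If $w$ is the truncation of $w_*$ to $[\delta,W]$, with $\delta<1$, the left side of (6) is therefore at most
$$\int_{w_*>W}p_*+W\int_{w_*<\delta}h|\log w_*|.$$
This is less than $\tau$ for small $\delta$.

The truncation is an almost everywhere limit of non-constant continuous functions with values in $[\delta,W]$ that equal $W$ outside compact sets. For such functions, $\ell(w_*/w)\le w_*/\delta+|\log w_*|+\log W$. Dominated convergence proves the claim.

**Step 3: the target.** Fix $A\ge2W$ such that $2WK(p_*,h)/A\le\tau$. Let $\beta\ge0$ be continuous on $\mathbb T$ and not identically zero, and let it vanish on a proportion at least $(1+\varepsilon/2)^{-1}$ of $\mathbb T$.

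The function $\lambda\mapsto\lambda\langle\beta\rangle+\log\langle e^{-\lambda\beta}\rangle$ is strictly convex, and it vanishes at $0$ together with its derivative. It is thus a homeomorphism of $[0,\infty)$. Let $\lambda(x)$ be the preimage of $A(1/w(x)-1/W)$, and set
$$\rho(x,\theta)=\frac{e^{-\lambda(x)\beta(\theta)}}{\langle e^{-\lambda(x)\beta}\rangle},\qquad Y=\frac AW-\log\rho .$$
The function $\rho$ is continuous, bounded away from $0$, and equal to $1$ where $w=W$. Moreover,
$$\langle\rho\rangle=1,\qquad\rho\le1+\frac\varepsilon2,\qquad\langle Y\rangle=\frac Aw,\qquad Y\ge\frac A{2W}.\tag{7}$$

Take an open ball $B$ containing the closure of $\{w<W\}$. Take $z$ so far away in a direction of $U$ that part 3/ of lemma 1 applies. By (7),
$$R_1=h(\rho-1)\qquad\text{and}\qquad R_2=pY-Ah$$
are ripples.

Fix a non-zero $\chi\ge0$ in $C_c^\infty(B)$. Let $Q_N$ be the polynomial of degree at most $2$ for which $f_N=h\rho^N+\chi Q_N$ has the same moments of orders $0$, $1$ and $2$ as $h$. It exists because the Gram matrix of the monomials for the weight $\chi$ is invertible. Lemma 1 gives $Q_N\to0$. Thus $f_N$ is a positive density for large $N$, and $f_N/(h\rho^N)\to1$ uniformly. We will take $f^*=f_N$.

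Let $f$ be a density with $\sup|\log(f/f_N)|\le\eta$. Below, $o(1)$ tends to $0$ as $N\to\infty$ and $\eta\to0$, uniformly in $x$, $a$, $f$, $k$ and the path. By lemma 1, and since $h_a$ is bounded below on bounded intervals uniformly in $a$,
$$f=(1+o(1))\,h\rho^N,\qquad f_a=(1+o(1))\,h_a .\tag{8}$$
This proves 1/. Also, $f/h$ lies between two fixed positive constants. Hence, by (3), lemma 2 applies with constants independent of $N$ and $\eta$.

**Step 4: the main estimate.** Consider an $\eta$-admissible path with $a_1,\dots,a_{k-1}\notin U$, and write $q=g^{(k)}$. We show that $\|q-p_*\|_1\le\varepsilon$.

By (2), (3), (8) and the minimality of $b$,
$$\int f\log\frac qg\ \ge\ K(f_{a_1},g_{a_1})\ \ge\int f_{a_1}\log\frac{h_{a_1}}{g_{a_1}}\,dt\ \ge\ K(h_b,g_b)-o(1).$$
Now $f=h+R_1^N+o(1)f$. By lemma 2 and (4), we may replace $f$ by $h$ in the left-hand side at a cost $o(1)$. Since $K(h_b,g_b)=\int h\log(p_*/g)$, we obtain
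$$\int h\log(q/p_*)\ge-o(1).\tag{9}$$

Next, (8) gives $T_bg=(1+o(1))p_*$. By admissibility, $(H2)$ and (3),
$$K(q,f)+\frac AW\le K(p_*,h)+\int p_*Y^N+o(1)=K(p_*,h)+A\int h\,\frac{p_*}p+o(1).\tag{10}$$
The equality is lemma 1 for the ripple $Y-A/w$.

For a lower bound, (8) and $K(q,h)\ge0$ give
$$K(q,f)+\frac AW\ge\int qY^N-o(1).$$
Write $q=p\,\ell(q/p)+p\,(1+\log(q/p))$. By (7) and the definition of $R_2$,
$$\int qY^N\ge\frac A{2W}\int p\,\ell(q/p)+\int(Ah+R_2^N)\big(1+\log(q/p)\big).$$
These integrals converge by (3), since $p$, $h$ and $f$ are comparable.

The term in $R_2^N$ is $o(1)$. Indeed, lemma 2 applies to $\log(q/g)$, and lemma 1 applies to the locally integrable function $1+\log(g/p)$. Using (9), we get
$$K(q,f)+\frac AW\ge\frac A{2W}\int p\,\ell(q/p)+A\int h\big(1+\log(p_*/p)\big)-o(1).\tag{11}$$

Comparing (10) with (11), and using (6),
$$\int p\,\ell(q/p)\le\frac{2W}AK(p_*,h)+2W\int h\,\ell(p_*/p)+o(1)\le3\tau+o(1).$$
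Fix $N$ and $\eta$ so that 1/ holds and this last error is at most $\tau$. Then $\|\sqrt q-\sqrt p\|_2\le2\sqrt\tau$. Since $p\le Wh$, (6) also gives $\|\sqrt{p_*}-\sqrt p\|_2\le\sqrt\tau$. Hence $\|q-p_*\|_1\le6\sqrt\tau=\varepsilon$.

**Step 5: induction.** In step 4 we have $q_{a_k}=f_{a_k}$, so
$$\|h_{a_k}-(p_*)_{a_k}\|_1\le\|h_{a_k}-f_{a_k}\|_1+\|q-p_*\|_1\le2\varepsilon<\kappa .$$
By (5), $a_k\notin U$. The assumption of step 4 is empty for $k=1$, so it holds for every $k$. This proves 2/.

If a subsequence converged weakly to $f$, lower semicontinuity of total variation would give $\|f-p_*\|_1\le\varepsilon$. Together with 1/, this contradicts (5). $\square$

### Proof of corollary 1

Every density is an $L^1$-limit of mixtures $h$ of a continuous compactly supported density and, with positive weight, a Student density of finite variance. By Appendix C, theorem 1 applies to such an $h$ and its matching Gaussian. The density $f^*$ has the same matching Gaussian, and $\|f^*-h\|_1\le2\varepsilon$. $\square$

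### Two lemmas for theorems 2 and 3

From now on we assume $(H3)$. The ball $B$ is that of section 4.1, and $r$ is its radius. Note that $g_1$ is bounded below on $[-r,r]$. Let $\nabla'$ and $\Delta'$ be the gradient and the Laplacian in the first $d-1$ variables. Put $\Psi(y)=\varphi'(1/y)$, so that $\Psi(1)=0$.

**Lemma 3.** *Let $Z\in C_c^\infty(B)$ satisfy $\int Z=0$ and $f=g+\Delta'Z>0$. Suppose that*
$$J(a)=\int_{\mathbb R}\frac{\big(g\,\Psi(f/g)\big)_a\,(\Delta Z)_a}{g_1}\,dt>0\qquad\text{for all }a\in\mathbb S .$$
*Then $f$ is a $\Phi$-trap.*

*Proof.* If $Q$ is a polynomial of degree at most $2$, then $\int Q\,\Delta'Z=\int Z\,\Delta'Q=0$. So $f$ is a density with the mean and covariance of $g$. Since $(\partial_iZ)_a=(e_i^\top a)\,Z_a'$, we have
$$f_a-g_a=\big(1-(e_d^\top a)^2\big)(\Delta Z)_a .\tag{12}$$
Thus $f_{e_d}=g_{e_d}$. By convexity of $\varphi$,
$$\Phi(T_ag,f)-\Phi(g,f)\ge\int\varphi'(g/f)\,(T_ag-g)=\big(1-(e_d^\top a)^2\big)J(a).\qquad\square$$

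**Lemma 4.** *Let $V\not\equiv0$ be continuous, radial and compactly supported in $B$. There is a radial $Z_0\in C_c^\infty(B)$ with $\int Z_0=0$ and*
$$\int_{\mathbb R}\frac{(gV)_a\,(\Delta Z_0)_a}{g_1}\,dt=1\qquad\text{for all }a\in\mathbb S .$$

*Proof.* The function $\mu=(gV)_a/g_1$ does not depend on $a$. It is even, non-zero and compactly supported in $(-r,r)$, so it is not a polynomial on that interval. Hence some even $\zeta\in C_c^\infty(-r,r)$ satisfies $\int\mu\,\zeta^{(4)}=1$.

The Schwartz function $\xi\mapsto\widehat\zeta(|\xi|)$ extends to the entire function $\widehat\zeta(\sqrt{\xi^\top\xi})$ on $\mathbb C^d$, and $|\operatorname{Im}\sqrt{\xi^\top\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem [6, theorem 7.3.1], it is the Fourier transform of a radial $H\in C_c^\infty(B)$. Then $H_a=\zeta$ for all $a$, and we take $Z_0=\Delta H$. $\square$

Both theorems use the following oscillating term. Fix a radial $\chi\in C_c^\infty(B)$ with $0\le\chi\le1=\chi(0)$. Take $z=2re_1$, so that $\nabla'\psi\ne0$ on $\overline B$. Given a smooth $\omega$ on $\mathbb T$ with $\langle\omega\rangle=0$, let $\Omega$ solve $\Omega''=\omega$ on $\mathbb T$ with $\langle\Omega\rangle=0$. Define
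$$E_N=\frac{g\chi}{N^2|\nabla'\psi|^2}\,\Omega(N\psi)-c_N\chi ,$$
where $c_N=O(N^{-2})$ is chosen so that $\int E_N=0$. Differentiation gives, uniformly,
$$\Delta'E_N=g\chi\,\omega(N\psi)+O(1/N),\qquad\Delta E_N=g\chi\,\frac{|\nabla\psi|^2}{|\nabla'\psi|^2}\,\omega(N\psi)+O(1/N).\tag{13}$$

### Proof of theorem 2

The implication from 1/ to 2/ is Huber's. By (2), a run satisfies $\sum_k\sup_aK(f_a,g_a^{(k)})\le K(f,g)<\infty$. Pinsker's inequality and the Cramér–Wold theorem give weak convergence. Clearly 2/ implies 3/.

Suppose now that 1/ fails. We construct a trap.

The ratio $\Psi(y)/(y-1)$ is not constant, since otherwise $\varphi'$ would be a multiple of $\ell'$. It therefore takes different values at some points $y_1<1<y_2$. A step function $\omega$ with mean zero and values $y_1-1$ and $y_2-1$ then satisfies $\langle\Psi(1+\omega)\rangle\ne0$. After mollification, we have a smooth $\omega>-1$ with
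$$\langle\omega\rangle=0,\qquad\langle\Psi(1+\omega)\rangle\ne0 .$$

Lemma 4 applies to $V(x)=\langle\Psi(1+\chi(x)\omega)\rangle$ and provides $Z_0$. Put $Z=\delta Z_0+E_N$ and $f=g+\Delta'Z$. By (13),
$$f/g=1+\chi\,\omega(N\psi)+O(\delta+1/N),$$
so $f>0$ for small $\delta>0$ and large $N$.

The function $g\,[\Psi(1+\chi\omega)-V]$ is a ripple, and $\Psi$ is uniformly continuous on compact sets. Lemma 1 gives
$$\limsup_{N\to\infty}\ \sup_{a,t}\big|(g\Psi(f/g))_a-(gV)_a\big|\longrightarrow0\qquad\text{as }\delta\to0 .$$
By (13) and lemma 1, we also have $(\Delta Z)_a\to\delta(\Delta Z_0)_a$ uniformly in $(a,t)$ as $N\to\infty$. All these functions of $t$ are supported in $[-r,r]$. Therefore
$$\limsup_{N\to\infty}\ \sup_a|J(a)-\delta|=o(\delta)\qquad\text{as }\delta\to0 .$$
Choose $\delta$ small and then $N$ large. Then $J>0$ on $\mathbb S$, and lemma 3 shows that $f$ is a trap. $\square$

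### Proof of theorem 3

**Part 1/.** Let $\mathbb E$ denote expectation under $g$. Put $v=f_a/g_a-1=\mathbb E[u\mid a^\top X]$. Then $|v|\le1/2$, $\mathbb E\,uv=\mathbb E\,v^2$ and $\mathbb E\,v^4\le\mathbb E\,u^4$. We have
$$\Phi(g,f)-\Phi(T_ag,f)=-\int_0^1\mathbb E\Big[v\,\varphi'\Big(\frac{1+tv}{1+u}\Big)\Big]dt .$$
The argument of $\varphi'$ lies in $[1/3,3]$, and the value of $\varphi'$ there is $tv-u+O(u^2+v^2)$. By the Cauchy–Schwarz inequality,
$$\Phi(g,f)-\Phi(T_ag,f)=\tfrac12\mathbb E\,v^2+O\big((\mathbb E\,v^2)^{1/2}(\mathbb E\,u^4)^{1/2}\big).\tag{14}$$
Taking $\varphi=\ell$ and using (2), we see that $K(f_a,g_a)$ has the same expansion.

Put $S=\sup_aK(f_a,g_a)$. Since $(1+v)\log(1+v)-v\ge v^2/3$ for $|v|\le1/2$, we have $\mathbb E\,v^2\le3S$. By (14), it remains to prove that
$$\mathbb E\,u^4\le C\,\|u\|_{C^\sigma}^2\,S .\tag{15}$$

Let $F=gu$. Then $\int F_a^2\,dt\le(\sup g_1)\,\mathbb E\,v^2\le CS$. Polar coordinates and Plancherel's formula give
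$$\int|\widehat F(\xi)|^2|\xi|^{-2\sigma}d\xi=c_d\int_{\mathbb S}\int_{\mathbb R}F_a^2\,dt\,da\le CS .$$
Let $F=\sum_{j\ge0}P_jF$ be a Littlewood–Paley decomposition, and put $G=(\sum_j2^{-2j\sigma}|P_jF|^2)^{1/2}$. The last bound yields $\int G^2\le CS$. Pointwise,
$$|P_jF|\le\min\big(C\,2^{-j\sigma}\|u\|_{C^\sigma},\ 2^{j\sigma}G\big).$$
Summing the two geometric series on either side of the index where these bounds cross, we get $|F|\le C(\|u\|_{C^\sigma}G)^{1/2}$. Hence $\int F^4\le C\|u\|_{C^\sigma}^2S$. Since $g$ is bounded below on $B$, (15) follows.

**Part 2/.** Put $\gamma=1+\varphi'''(1)/2\ne0$. Taylor's formula gives
$$\Psi(1+u)=-u+\gamma u^2+o(u^2).\tag{16}$$
Let $Z_0$ be given by lemma 4 for $V=\gamma\chi^2/2$. The number $C_0=\int(\Delta Z_0)_a^2/g_1\,dt$ is positive and independent of $a$. Put $\delta=1/(2C_0)$.

Take $\omega=\cos$ in the definition of $E_N$. Part 1/ of lemma 1 gives $c_N=O(N^{-2-\sigma})$. Apart from the terms in $c_N$, both $\Delta E_N$ and $\Delta'E_N$ have the form $\sum_{j=0}^2N^{-j}\operatorname{Re}(H_je^{iN\psi})$, with fixed $H_j\in C_c^\infty(B)$. Thus
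$$\sup_{a,t}|(\Delta E_N)_a|=O(N^{-\sigma}),\qquad\|\Delta'E_N\|_{C^s}=O(N^s).$$

Choose $s'\in(s,\sigma)$ and set
$$\alpha=N^{-s'},\qquad Z=\delta\alpha^2Z_0+\alpha E_N,\qquad u=\Delta'Z/g,\qquad f=g(1+u).$$
Then $\|u\|_{C^s}=O(N^{s-s'})\to0$, and $f>0$ for large $N$. Since $N^{-\sigma}=o(\alpha)$, we have, uniformly in $(a,t)$,
$$(\Delta Z)_a=\alpha^2\big[\delta(\Delta Z_0)_a+o(1)\big].$$

By (13), $u^2=\frac12\alpha^2\chi^2(1+\cos2N\psi)+o(\alpha^2)$. Combining this with (12), (16) and lemma 1,
$$(g\Psi(f/g))_a=\alpha^2\Big[(gV)_a-\delta\big(1-(e_d^\top a)^2\big)(\Delta Z_0)_a+o(1)\Big].$$
Therefore, uniformly in $a$,
$$J(a)\ge\alpha^4\big[\delta-C_0\delta^2+o(1)\big]=\alpha^4\big[\delta/2+o(1)\big].$$
By lemma 3, $f$ is a trap for large $N$. $\square$

### Proof of corollary 2

We have $\nabla^2\log f+I=\nabla^2\log(1+u)$, and $\log(1+u)$ is supported in $B$. This Hessian thus tends to $0$ uniformly if and only if $u\to0$ in $C^2$. If $d\ge6$, then $2<\sigma$, and part 2/ of theorem 3 provides the traps. If $d\le5$, then $\sigma\le2$, and part 1/ excludes them. $\square$
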